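# Data-driven Event-triggered Control under Large Constant Delays: The Static-gain Delay Margin of a Stabilizable Single-input Plant Is 1/a or Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much constant communication delay a static gain with a zero-order hold can tolerate when an event trigger selects the samples to be sent. The delay is unknown within bounds $0<\underline d\le\bar d$, online measurements are exact, and several packets may be in transit. Consider a stabilizable single-input plant $(A,B)$ with $B\ne0$. If $AB=aB$ with $a>0$, no gain and no trigger stabilize it once the delay reaches $1/a$, and this bound is sharp. In every other case, each finite $\bar d$ can be tolerated. The same dichotomy holds for stabilizable multi-input plants whose eigenvalues in the closed right half-plane have geometric multiplicity one. When such a plant is unknown and $AB$ is not a multiple of $B$, one gain and one trigger stabilize all plants consistent with full-rank noisy data, provided that the noise is below a threshold independent of $\bar d$. The average transmission rate can be kept below any prescribed positive value. These are existence results: they use a high gain and fast local sampling, and they do not quantify the overshoot.

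## I. Introduction

In networked sampled-data control, a sensor sends state samples through a channel with delay. The receiver multiplies each sample by a constant gain and holds the result. Event-triggering schemes spare the channel by sending only some of the samples [2]–[4]. The delay that such a loop tolerates is usually estimated with Lyapunov–Krasovskii or looped functionals [5], [6], which give sufficient conditions.

These tools now have data-driven versions. Berberich et al. [8] combined the description of all data-consistent plants in [7] with the input-delay approach. Wang et al. [1] added a dynamic trigger and an unknown constant delay $d\in[\underline d,\bar d]$. They co-designed the gain and the trigger by linear matrix inequalities, with or without knowledge of the input matrix. Other data-driven triggers appear in [9], [10]. In [1], the delay is assumed shorter than the sampling period, and the certified period shrinks as the noise or $\bar d$ grows. Enlarging the admissible ranges is named there as a topic of interest. This raises the question of how much delay the architecture itself can tolerate, whatever functional or trigger is used.

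One might expect a finite answer. With a real unstable pole $a$, no linear time-invariant single-input loop has a delay margin above $2/a$ [11]. Established methods for large delays change the controller. They use periodic dynamics [12], predictors [13], gains that are periodically switched off [14] or, for nilpotent plants, artificial delays [15]. Event times can also carry information [16], [17], but in those works a decoder at the receiver reads it. Closest in spirit is [18], where a controlled variation of the delay is used for stabilization. We know of no earlier result that determines the margin when the receiver is only a constant gain and a hold.

Our starting point is that, under a high gain, a sample taken near a zero crossing of the fed-back signal can produce any desired input value. Each crossing therefore supplies one free control move, one delay later. If the step response changes sign early enough, $q$ such moves can create $q+1$ new crossings. After $n+1$ crossings have been collected, the unstable modes can be steered to zero. For a first-order plant this is impossible, and we show that no other strategy helps.

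The contributions are as follows. Throughout, the delay is constant and $\underline d>0$.

- **c1)** If $AB=aB\ne0$ with $a>0$, no static gain and no transmission sequence stabilize the plant when $d\ge1/a$ (Theorem 1).
- **c2)** For a compact set of plants satisfying three conditions that do not involve $\bar d$, one gain and one trigger achieve exponential stability for any given $\bar d$, at an arbitrarily low average transmission rate (Theorems 2 and 3). This yields the exact delay margin of every stabilizable single-input plant and of generic multi-input plants (Theorem 4).
- **c3)** Data-based sufficient tests for these conditions are given for unknown and known input matrices (Theorems 5 and 6). The latter is exact for exponentially unstable second-order single-input plants.

Section II describes the loop, the data and the trigger. Section III contains the results, Section IV gives two examples, and Section V concludes.

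*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_{\min}$ is the smallest singular value, and $\dagger$ denotes the pseudoinverse. $\mathrm{col}\{\cdot\}$ stacks its arguments. A *hold* is an interval between successive input updates.

## II. Preliminaries

### A. Sampled-data control with an unknown delay

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
The sensor transmits at instants $0\le s_1<s_2<\cdots$ with no finite accumulation point. The input is zero before $s_1+d$, and
$$u(t)=Kx(s_k),\qquad t\in[s_k+d,\;s_{k+1}+d). \tag{2}$$
If there is a last transmission, its value is held forever. The constant $d\in[\underline d,\bar d]$ is unknown, and $\underline d>0$.

A *trigger with period $h$* decides at each time $jh$ whether to transmit, using only $x(0),x(h),\dots,x(jh)$. This is the architecture of [1], except that we do not require $\bar d<h$ or fix the form of the triggering rule.

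A gain and a trigger *stabilize* a set $\Sigma$ of plants on $[\underline d,\bar d]$ if there are $M,\gamma>0$ such that
$$\|x(t)\|\le Me^{-\gamma t}\|x(0)\|,\qquad t\ge0, \tag{3}$$
for all $(A,B)\in\Sigma$, $d\in[\underline d,\bar d]$ and $x(0)$. The *delay margin* $d^*(A,B)$ is the supremum of those $\bar d$ such that, for every $\underline d\in(0,\bar d]$, some gain and some trigger stabilize $(A,B)$ on $[\underline d,\bar d]$.

### B. Data-based description of the plant

As in [1], an offline experiment gives matrices $\dot X,X,U$ with
$$\dot X=AX+BU+B_wW,$$
where $B_w$ is known and the noise $W$ is not.

**Assumption 1** (*Data*). The matrix $Z=\mathrm{col}\{X,U\}$ has full row rank, and $WW^T\preceq\nu^2I$ for a known $\nu\ge 0$.

Let $\Sigma_s$ be the set of pairs $(A,B)$ that explain the data with such a $W$. Each of them satisfies $[A\ B]=(\dot X-B_wW)Z^\dagger$. Hence $\Sigma_s$ is compact and convex, and its elements obey
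$$\big\|[A\ B]-[\hat A\ \hat B]\big\|\le\varepsilon,\qquad [\hat A\ \hat B]:=\dot XZ^\dagger,\quad \varepsilon:=\nu\|B_w\|\,\|Z^\dagger\|. \tag{4}$$
When $B$ is known, $\bar\Sigma_s$ denotes the compact convex subset with that input matrix.

### C. Table-based event-triggering scheme

Our main construction uses rank-one gains
$$K=g\,\ell C,\qquad g>0,\quad \ell\in\mathbb R^m,\quad C\in\mathbb R^{1\times n}. \tag{5}$$
Put $b=B\ell$ and $y=Cx$. Then $u=\ell v$ and $\dot x=Ax+bv$, and a transmission at time $s$ sets $v=gy(s)$ at time $s+d$. During a hold, $z=\mathrm{col}\{x,v\}$ obeys $\dot z=\mathcal Az$ with $\mathcal A=\begin{bmatrix}A&b\\0&0\end{bmatrix}$. The output at time $t$ into a hold that starts from $(x,v)$ is
$$Y(t;x,v)=Ce^{At}x+vS(t),\qquad S(t):=\int_0^tCe^{A\sigma}b\,d\sigma. \tag{6}$$

**Assumption 2** (*Gain direction*). For the given $\ell$, $C$ and $\gamma>0$, the plant satisfies:

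- **(H1)** $[A-\lambda I\ \ b]$ and $\mathrm{col}\{A-\lambda I,C\}$ have rank $n$ whenever $\operatorname{Re}\lambda\ge-\gamma$;
- **(H2)** $\begin{bmatrix}A&b\\C&0\end{bmatrix}$ is invertible;
- **(H3)** the step response $S$ takes both signs on $(0,\underline d)$.

A *word* is a possibly empty list of transmission times $0\le s_1<\dots<s_k$, together with a length $L>0$ such that $s_k+\bar d<L$ if $k>0$. No packet is in transit when a word ends, so the sensor then knows $z$.

The trigger stores finitely many unit vectors $z_l$ and a table of words $\mathcal W(i,l)$, $1\le i\le J$. All times and lengths are multiples of $h$. Its dynamic variable is the row index $i$, initially $1$. Starting at $t=0$, it repeats three steps.

1. Find the $z_l$ nearest to $z(t)/\|z(t)\|$. Take any $l$ if $z(t)=0$.
2. Execute $\mathcal W(i,l)$ from time $t$, and let $L$ be its length.
3. Replace $i$ by $\min\{i+1,J\}$ if
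$$\|z(t+L)\|>e^{-\gamma L}\|z(t)\|. \tag{7}$$

Discarding candidates from a finite list is the switching idea of Fu and Barmish [19]. Here it acts only on transmission times.

Let $\mathcal N$ be the unobservable subspace of $(C,A)$ and $\mathcal R$ the controllable subspace of $(A,b)$. Put $\beta(t)=\int_0^te^{-A\sigma}b\,d\sigma$. Call $v$ *safe for $x$* if the state never enters $\mathcal N$ when it starts at $x$ and $v$ is held forever.

**Lemma 1** (*One hold*). Suppose that (H2) and (H3) hold.

(a) If $Y(\cdot\,;x,v)\equiv0$, then $v=0$ and $x\in\mathcal N$.

(b) If $x\notin\mathcal N$, all but countably many $v$ are safe for $x$.

(c) If $x\notin\mathcal N$, every open interval in $(0,\infty)$ contains a simple zero of $Y(\cdot\,;x,v)$ for some safe $v$.

*Proof.* (a) The vectors $z$ with $Y\equiv0$ form an $\mathcal A$-invariant subspace, which $\mathcal A$ maps into $\{v=0\}$. If this subspace contains a vector with $v\ne0$, the restriction of $\mathcal A$ to it is not onto. The restriction then has a nonzero kernel vector, which contradicts (H2). So $v=0$, and hence $x\in\mathcal N$.

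(b) The state lies in $\mathcal N$ at time $t$ exactly when $x+v\beta(t)\in\mathcal N$. For each $t$, this holds for at most one $v$, and it requires $\beta(t)\in\mathrm{span}\{x\}+\mathcal N$. Suppose the last inclusion held for uncountably many $t$. By analyticity, $\mathcal R\subset\mathrm{span}\{x\}+\mathcal N$. Then $Ab-ab\in\mathcal N$ for some real $a$, so $Ce^{At}b=e^{at}Cb$. This contradicts (H3).

(c) By (a), the meromorphic function $f(t)=-Ce^{At}x/S(t)$ is not constant. Take a subinterval on which $S\ne0$ and $\dot f\ne0$. Its image under $f$ contains a safe value $v=f(t_0)$. Then $Y=S\,(v-f)$ has a simple zero at $t_0$. ∎

## III. Main Results

### A. Model-based analysis

We begin with the plants for which triggering cannot help. The gain may have any rank, and the transmission instants may be chosen with full knowledge of the plant, the delay and the state.

**Theorem 1** (*Delay barrier*). Let $AB=aB\ne0$ with $a>0$, and let $d\ge1/a$. For every $K$, there is an initial state from which the solution of (1)–(2) does not tend to zero for any choice of transmission instants.

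*Proof.* **Step 1: a scalar equation.** The subspace $\operatorname{im}B$ is invariant under (1)–(2). On it, choose a nonzero complex-valued linear functional $\varphi$ with $\varphi(BKx)=-a\kappa\varphi(x)$ for some $\kappa\in\mathbb C$. Scale $\varphi$ so that $\varphi(x(0))=1$ for some $x(0)\in\operatorname{im}B$. Rescale time so that $a=1$ and $d\ge1$. Then $\xi=\varphi(x)$ satisfies
$$\dot\xi=\xi-v,\qquad \xi(0)=1,\qquad v=\kappa\xi(s_k)\ \text{ on }[s_k+d,s_{k+1}+d), \tag{8}$$
with $v=0$ before the first arrival. Fix the transmission instants. We show that $\limsup_{t\to\infty}|\xi(t)|\ge1$.

**Step 2: reduction to real $\kappa$.** For fixed $t$, the value $\xi(t;\kappa)$ is a polynomial in $\kappa$ with real coefficients. We claim that its zeros are real. By conjugation, it suffices to consider $\chi=\arg(-\kappa)\in(0,\pi)$.

The function $\zeta=e^{-t}\xi$ equals $1$ until the first arrival. On the $k$th hold, $\dot\zeta=-\kappa e^{s_k-t}\zeta(s_k)$. We show by induction that $\zeta\ne0$, that its continuous argument $\vartheta$ is nondecreasing, and that $\vartheta<\vartheta(s_k)+\chi$ on the closure of the $k$th hold.

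At the start of that hold,
$$\vartheta(s_k)\le\vartheta(s_k+d)<\vartheta(s_k)+\chi.$$
This is clear for $k=1$, and otherwise follows from the induction hypothesis and $\vartheta(s_{k-1})\le\vartheta(s_k)$. During the hold, $\zeta$ moves along a ray with direction $\vartheta(s_k)+\chi$. This direction exceeds the starting argument by an angle in $(0,\pi)$. The ray therefore avoids the origin, and the argument increases while staying below $\vartheta(s_k)+\chi$. The claim follows.

Factoring the polynomial gives $|\xi(t;\kappa)|\ge|\xi(t;\operatorname{Re}\kappa)|$. We may thus assume that $\kappa$ is real.

**Step 3: successive peaks.** The right derivative $\dot\xi$ can change sign only at arrivals. If $\kappa\le1$, induction over the arrivals gives $\dot\xi>0$ forever. So let $\kappa>1$.

Call an arrival time $t_0$ a *peak of height $\mu>0$* if $\xi(t_0)=\mu<v(t_0)$ and $\xi$ is nondecreasing on $[t_0-d,t_0]$. Either $\xi$ never decreases, and we are done, or the first time with $\dot\xi<0$ is a peak of height at least $1$.

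Given a peak, let $t_1\in(t_0,\infty]$ be the next time with $\dot\xi>0$. Then $\xi$ is nonincreasing from $t_0$ to $t_1$. Let $\xi_*$ be its value, or limit, at $t_1$. Define the nonincreasing function
$$\psi(t)=\begin{cases}\mu/\kappa,&t\le t_0,\\ \min\{\mu/\kappa,\ \xi(\min\{t,t_1\})\},&t>t_0.\end{cases}$$
The sample in use at a time $t\in[t_0,t_1]$ was taken at some $s\in[t_0-d,t-d]$. If $s\le t_0$, then $v(t)\ge v(t_0)>\mu$. If $s>t_0$, then $v(t)\ge\kappa\xi(t-d)$. Since $d\ge1$, both cases give
$$v(t)\ge\kappa\psi(t-1),\qquad t_0\le t\le t_1. \tag{9}$$

Step 4 shows that $\xi_*\le-\mu$. This finishes the proof if $t_1=\infty$. If $t_1<\infty$, then $v(t_1)<\xi(t_1)<\mu$ forces $t_1-d>t_0$. Thus $t_1$ is a peak of $(-\xi,-v)$ of height at least $\mu$, and induction over the peaks finishes the proof.

**Step 4: proof that $\xi_*\le-\mu$.** We may assume that $\xi_*$ is finite. As long as $t>t_0$ and $\psi(t-1)=\mu/\kappa$, inequality (9) gives $v\ge\mu>\xi$. During this time $t_1$ is not reached, and
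$$\tfrac{d}{dt}(\mu-\xi)\ge\mu-\xi>0.$$
Hence $\xi$ reaches $\mu/\kappa$ at a finite time, which we take as the new time origin. Moreover, $\mu-\xi(1)\ge e(1-1/\kappa)\mu$. For $\kappa\ge4$ this exceeds $2\mu$, as required.

Now let $1<\kappa<4$. For almost every $t>0$,
$$\dot\psi(t)\le\psi(t)-\kappa\psi(t-1). \tag{10}$$
Before $t_1$ this is (9). After $t_1$ it follows from $\dot\psi=0$ and
$$\psi(t)=\xi(t_1)>v(t_1)\ge\kappa\psi(t_1-1)\ge\kappa\psi(t-1).$$

Put $\alpha=1-\omega\cot\omega$. As $\omega$ runs through $(0,\pi/2)$, the quantity $e^\alpha\omega/\sin\omega$ runs continuously from $1$ to $e\pi/2>4$. Choose $\omega$ so that it equals $\kappa$. Then $f(t)=e^{-\alpha t}\sin\omega t$ satisfies $\dot f(t)=-f(t)+\kappa f(t+1)$. The function
$$Q(t)=f(t)\psi(t)-\kappa\int_{t-1}^tf(\sigma+1)\psi(\sigma)\,d\sigma$$
has derivative $f(t)[\dot\psi(t)-\psi(t)+\kappa\psi(t-1)]$. By (10), it is nonincreasing on $[0,\Lambda]$, where $\Lambda=\pi/\omega>2$.

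Let $F=\int_0^1f>0$. Using $f(\Lambda+\sigma)=-e^{-\alpha\Lambda}f(\sigma)$ and $\psi\ge\xi_*$, we obtain
$$\kappa e^{-\alpha\Lambda}\xi_*F\le Q(\Lambda)\le Q(0)=-\mu F.$$
So $\xi_*\le-\mu e^{\alpha\Lambda}/\kappa$. Finally, $1/\sigma-\cot\sigma$ is increasing, and therefore
$$\ln\kappa=\alpha+\int_0^\omega\Big(\frac1\sigma-\cot\sigma\Big)d\sigma\le2\alpha\le\alpha\Lambda.$$
Thus $\xi_*\le-\mu$. ∎

**Remark 1** (*Related ideas*). Step 3 is a sampled form of the slow oscillation known for scalar delay equations [20]. Step 2 is a continuous relative of the theorem that independence polynomials of claw-free graphs have only real zeros [21]. Neither result is used in the proof.

We turn to the constructive side and first describe what the loop can do in the limit of infinite gain. Fix a plant and a delay $d\ge\underline d$.

Consider times $0=T_0<T_1<\dots<T_p$ and values $v_0=1,v_1,\dots,v_p$. Apply $v_i$ from $T_i$ until the next of these times, and hold $v_p$ forever. Let $x$ and $y=Cx$ be the response from $x(0)=0$.

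- A *crossing* is a time $c>0$ such that $y$ takes both signs in every neighborhood of $c$.
- The input is a *plan* if $T_i-d$ is a crossing for every $i\ge1$.
- A *cluster* of a plan is a list of crossings $c_1<\dots<c_q$ such that
$$c_q-c_1<d,\qquad T_p<c_1+d,\qquad x(c_1+d)\notin\mathcal N. \tag{11}$$
Its *width* is $c_q-c_1$.

Put $N_n=1+\sum_{q=1}^{n+1}q^2$.

**Lemma 2** (*Multiplying crossings*). Under (H2) and (H3), there is a plan with $p=N_n-n-2$ and a cluster $c_1<\dots<c_{n+1}$ with the following properties. Each $c_i$ is a simple zero of $y$ in the interior of a hold. The vectors $\beta(c_{i+1})-\beta(c_i)$, $1\le i\le n$, span $\mathcal R$.

*Proof.* **The first crossing.** Start with $p=0$, so that $y=S$. Since $S(t+T)=S(t)+Ce^{At}x(T)$, we have $x(T)\in\mathcal N$ exactly when $T$ is a period of $S$. By (H3), $S$ has a crossing. If $S$ is periodic, it has two crossings that are not congruent modulo its least period. In either case, some crossing $c$ has $x(c+d)\notin\mathcal N$. This is a cluster with $q=1$.

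**Rounds.** Given a cluster of size $q$, append the times $T_i'=c_i+d$ to the plan. Choose the new values $v_1',\dots,v_q'$ in turn, each safe for the state $x(T_i')$. We call this a *round*.

A round leaves $y$ unchanged up to $T_1'>c_q$, so the result is again a plan. Also $x(t)\notin\mathcal N$ for all $t\ge T_1'$. By Lemma 1(a), the zeros of $y$ are isolated on each new hold and on the hold ending at $T_1'$. We use two kinds of rounds.

**Narrowing a cluster.** Let $q\ge2$ and let $\eta>0$ be small. By Lemma 1(c), we can create simple zeros
$$c_i'\in\big(\max\{T_i',T_{i+1}'-\eta\},\,T_{i+1}'\big)\quad(i<q),\qquad c_q'\in(T_q',T_q'+\eta).$$
They satisfy $c_1'+d>T_q'$ and
$$c_q'-c_i'\le c_q-c_{i+1}+2\eta\qquad(i<q).$$
After $j\le q-1$ such rounds, the width is at most $c_q-c_{1+j}+2j\eta$. For small $\eta$, each round therefore produces a cluster. After $q-1$ rounds the width is at most $2(q-1)\eta$, which is as small as we wish.

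**Adding a crossing.** By (H3), choose $0<\tau_1<\tau_2<d$ with $S(\tau_1)S(\tau_2)<0$. Take a cluster and $\eta>0$ with $c_q-c_1+\eta+\tau_2<d$.

For $i<q$, create a simple zero in $(T_i',T_{i+1}')$. In the hold ending at $T_q'$, choose $t'\in(T_q'-\eta,T_q')$ later than these zeros, with $y(t')\ne0$. By Lemma 1(b) and (6), there is a safe $v_q'$ of large modulus for which
$$y(t'),\qquad y(T_q'+\tau_1),\qquad y(T_q'+\tau_2)$$
alternate in sign. This gives two further crossings. All $q+1$ crossings lie in $(T_1'-\eta,T_q'+\tau_2)$, an interval shorter than $d$. Hence they satisfy (11).

**Conclusion.** For $q=1,\dots,n$, narrow the cluster and then add a crossing. This appends $q(q-1)+q=q^2$ steps for each $q$. Narrowing the final cluster appends another $n(n+1)$ steps. The total is $N_n-n-2$, and the final crossings are simple zeros inside holds.

It remains to prove the spanning property. Suppose that $w^T$ annihilates the stated vectors. Then $f(t)=w^Te^{-At}b$ has $n$ distinct zeros in $\mathcal I=[c_1,c_{n+1}]$. By Rolle's theorem, each of $f,\dots,f^{(n-1)}$ vanishes somewhere in $\mathcal I$. By the Cayley–Hamilton theorem, $F=\max_{j<n}\max_{\mathcal I}|f^{(j)}|$ then satisfies $F\le c_A|\mathcal I|F$, where $c_A>0$ depends only on $A$. Choose the final width below $1/c_A$. Then $f\equiv0$, so $w^T$ annihilates $\mathcal R$. ∎

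The next theorem realizes such plans with one finite gain, uniformly over plants, delays and initial states.

**Theorem 2** (*Steering by transmission times*). Let $\Sigma$ be a compact set of plants that satisfy Assumption 2 with common $\ell,C,\gamma$, and let $\bar d\ge\underline d$. There is $g_0$ with the following property. For every $g\ge g_0$, $(A,B)\in\Sigma$, $d\in[\underline d,\bar d]$ and unit initial vector $z$, with no packet in transit, at least one of these alternatives holds under the gain (5):

(i) There are $N_n$ real transmission times such that $v=0$ after the last arrival and $e^{\gamma t}x(t)\to0$.

(ii) Without any transmission, $\|z(L)\|<e^{-\gamma L}$ for some $L>0$.

*Proof.* Suppose not. By compactness, there are $g_j\to\infty$ and $(A_j,B_j,d_j,z_j)\to(A,B,d,z)$ such that both alternatives fail for every $j$.

If $Y(\cdot\,;z)\equiv0$ for the limit plant, Lemma 1(a) gives $v=0$ and $x\in\mathcal N$. By (H1), alternative (ii) holds for the limit, and hence for large $j$. This is a contradiction. So choose $s_0\ge0$ with $Y(s_0;z)\ne0$. We prove (i) for large $j$.

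**Step 1: the first transmission.** Transmit at $s_0$. The delivered value $g_jy_j(s_0)$ tends to infinity in modulus, while the state at its arrival stays bounded. Move the time origin to this arrival, and divide the state and the input by $g_jy_j(s_0)$. The input is now $1$ from time $0$, and $x_j(0)\to0$. By linearity, a transmission at time $s$ still delivers $g_jy_j(s)$.

**Step 2: following the plan.** Take the plan of Lemma 2 for $(A,B,d)$, with response $x,y$. We construct transmission times $s_{j,k}\to T_k-d$ such that $g_jy_j(s_{j,k})=v_k$.

Suppose this has been done for all indices below $k$. The resulting inputs converge in $L^1[0,T_k]$ to that of the plan. Thus $y_j\to y$ uniformly on $[0,T_k]$. Now $T_k-d$ is a crossing and $v_k/g_j\to0$. By the intermediate value theorem, $y_j(s)=v_k/g_j$ has solutions $s_{j,k}\to T_k-d$. For large $j$, these times are positive and increase with $k$. A transmission at $s_{j,k}$ leaves the output unchanged until $s_{j,k}+d_j$, so the equations already arranged remain true.

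**Step 3: the last $n+1$ transmissions.** Each $c_i$ is a simple zero inside a hold, so $y_j\to y$ in $C^1$ near $c_i$. Fix any bounded range of values $w_i$. For large $j$, the equation $g_jy_j(s)=w_i$ has a unique solution in a fixed small neighborhood of $c_i$. This solution is continuous in $w_i$ and tends to $c_i$ uniformly on that range.

Transmit at these solutions, with $w=(w_1,\dots,w_n)$ free and $w_{n+1}=0$. By (11), these transmissions follow those of Step 2. All of them occur before the first of them arrives, so they do not affect one another. After the last arrival the input is zero, and
$$x_j(t)=e^{A_jt}H_j(w),\qquad H_j(w)=x_j(0)+\int_0^\infty e^{-A_j\sigma}b_jv(\sigma)\,d\sigma.$$
On any bounded set, the maps $H_j$ are continuous for large $j$. They converge uniformly there to an affine map
$$H(w)=H(0)+e^{-Ad}\sum_{i=1}^nw_i\big(\beta(c_{i+1})-\beta(c_i)\big). \tag{12}$$
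By Lemma 2, the linear part of $H$ has range $\mathcal R$.

**Step 4: exact cancellation.** Choose $\gamma'>\gamma$ such that no eigenvalue of $A$ has real part in $[-\gamma',-\gamma)$. Let $P$ and $P_j$ be the spectral projections of $A$ and $A_j$ for $\operatorname{Re}\lambda>-\gamma'$. Then $P_j\to P$.

By (H1), $P\mathcal R=\operatorname{im}P$. So $PH$ has an affine right inverse $G:\operatorname{im}P\to\mathbb R^n$. The continuous maps $\zeta\mapsto PP_jH_j(G\zeta)$ converge to the identity, uniformly on the closed unit ball of $\operatorname{im}P$. By Brouwer's theorem, they have a zero $\zeta_j$ for large $j$. Once $\|P-P_j\|<1$, the map $P$ is injective on $\operatorname{im}P_j$. Hence $P_jH_j(G\zeta_j)=0$, which gives $e^{\gamma t}x_j(t)\to0$.

We have used $1+p+(n+1)=N_n$ transmissions. Thus (i) holds, a contradiction. ∎

**Corollary 1** (*Known plant and delay*). Suppose that $(A,b)$ is controllable, $(C,A)$ is observable, (H2) and (H3) hold, and $d\ge\underline d$ is known. For every sufficiently large $g$, a fixed periodic pattern of real transmission times brings every solution to zero within one period.

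*Proof.* Apply Theorem 2 with $\gamma>\|\mathcal A\|$. Then (ii) is impossible, and (i) forces $z=0$ after the last arrival. A fixed word acts linearly on $z\in\mathbb R^{n+1}$. If the words chosen so far have a nonzero composite map, append a word that annihilates a nonzero vector in its range. The rank drops, so at most $n+1$ words give the zero map. ∎

### B. Data-based stabilization

The words above depend on the plant, the delay and the state. The trigger of Section II-C removes the first two dependencies and uses only periodic samples.

**Theorem 3** (*Unknown plant and delay*). Let $\Sigma$ be a compact set of plants, such as $\Sigma_s$ or $\bar\Sigma_s$, that satisfy Assumption 2 with common $\ell,C,\gamma$. Let $\bar d\ge\underline d$ be arbitrary, and let $g_0$ be as in Theorem 2. For every $g\ge g_0$ and $r>0$, there is $h_0>0$ such that each $h\in(0,h_0]$ admits a table with these properties:

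1. The gain (5) and the trigger of Section II-C achieve (3), with the given $\gamma$, on $\Sigma$ and $[\underline d,\bar d]$.
2. At most $rt+N_n$ transmissions occur in $[0,t]$, for every $t\ge0$.

*Proof.* Let $\Pi=\Sigma\times[\underline d,\bar d]$. Let $\Theta$ be the product of $\Pi$ and the unit sphere of $\mathbb R^{n+1}$, with the maximum metric. For each $\theta\in\Theta$, Theorem 2 gives a word with $k\in\{0,N_n\}$ transmissions and
$$k<rL,\qquad \|z(L)\|<e^{-\gamma L}. \tag{13}$$
In case (i), it suffices to take $L$ large.

Induction over the arrivals shows that $z(L)$ is jointly continuous in $\theta$, the transmission times and $L$. Hence there are an open neighborhood $V_\theta$ and $\delta_\theta>0$ with the following property. If the times and the length are increased by at most $\delta_\theta$, the result is still a word and satisfies (13) throughout $V_\theta$.

Take a finite subcover, and let $h_0$ be the least of the corresponding $\delta_\theta$. For $h\le h_0$, round all times and lengths up to multiples of $h$.

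Choose $\delta>0$ such that every ball of radius $\delta$ in $\Theta$ lies in a member of the subcover. Choose points $\pi_1,\dots,\pi_J$ whose open $\delta$-balls cover $\Pi$, and finitely many unit vectors $z_l$ whose open $\delta$-balls cover the sphere. Define $\mathcal W(i,l)$ to be the word of a member that contains the $\delta$-ball about $(\pi_i,z_l)$.

The true parameter lies within $\delta$ of some $\pi_{i^*}$. By (13) and linearity, (7) never occurs in row $i^*$. So it occurs at most $J-1$ times. By compactness, there is $M_0\ge1$ such that $e^{\gamma t}\|z(t)\|$ grows by at most a factor $M_0$ during any word of the table, for any parameter in $\Pi$. This quantity does not increase across a word for which (7) does not occur. Since $v(0)=0$, we obtain (3) with $M=M_0^J$.

Finally, (13) bounds the number of transmissions in completed words by $rt$. The current word adds at most $N_n$. ∎

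**Theorem 4** (*Exact delay margin*). Let $(A,B)$ be stabilizable, with $B\ne0$.

(a) If $AB=aB$ with $a>0$, then $d^*(A,B)=1/a$.

(b) Otherwise, suppose that every eigenvalue of $A$ with $\operatorname{Re}\lambda\ge0$ has geometric multiplicity one. Then $d^*(A,B)=\infty$.

The hypothesis in (b) is automatic when $m=1$.

*Proof.* First let $AB=aB$ for some real $a$. Then $\operatorname{im}B$ is the controllable subspace. If $a<0$, then $A$ is Hurwitz and $K=0$ works.

If $a\ge0$, the spectral projection $P$ of $A$ at $a$ has range $\operatorname{im}B$, and the other modes are stable and unforced. Take $K=-kB^\dagger P$ and transmit every sample. For $k>a$, the equation $\dot\xi(t)=a\xi(t)-k\xi(t-d)$ is exponentially stable exactly when [22]
$$d<\frac{\arccos(a/k)}{\sqrt{k^2-a^2}}.$$
As $k\downarrow a$, the bound tends to $1/a$, or to infinity if $a=0$. So if $a\bar d<1$, some $k$ gives exponential stability uniformly for $d\in[0,\bar d]$. Sampling adds a term bounded by $hk(a+k)$ times the supremum of $|\xi|$ over the preceding $2\bar d+2h$ time units. By variation of constants, stability persists for small $h$. Together with Theorem 1, this settles all plants with $AB=aB$.

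Now suppose that $AB$ is not a multiple of $B$, and assume the hypothesis in (b). We verify Assumption 2 for any $\underline d>0$.

Not every nonzero vector of $\operatorname{im}B$ is an eigenvector of $A$. Hence $b=B\ell$ and $Ab$ are independent for generic $\ell$. Each eigenvalue with $\operatorname{Re}\lambda\ge0$ has a single left eigendirection, which does not annihilate $B$. So $(A,b)$ is also stabilizable for generic $\ell$. Fix such an $\ell$.

The analytic curve $\int_0^te^{A\sigma}b\,d\sigma$ does not lie on a line through the origin. It therefore has independent values at two times $\tau_1,\tau_2\in(0,\underline d)$. Thus the rows $C$ with $S(\tau_1)<0<S(\tau_2)$ form a nonempty open set.

Detectability asks only that $C$ not annihilate finitely many eigenvectors. Also, $[A\ b]$ has rank $n$, and its kernel is spanned by some $\mathrm{col}\{x_0,v_0\}$ with $x_0\ne0$. Condition (H2) says that $Cx_0\ne0$. A generic $C$ in the open set meets all these requirements, and (H1) then holds for small $\gamma>0$. Theorem 3 with $\Sigma=\{(A,B)\}$ proves (b).

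The last statement follows from the Hautus test. ∎

### C. Data-based co-design of the gain and the trigger

It remains to certify Assumption 2 from data. We first treat unknown $A$ and $B$. Let $\hat b=\hat B\ell$, and let $\hat S$ be the step response of $(\hat A,\hat b,C)$.

**Theorem 5** (*Co-design with unknown $A$ and $B$*). Under Assumption 1, suppose there are $\ell,C$ of unit norm, $\gamma>0$ and $\tau_1,\tau_2\in(0,\underline d)$ such that
$$\sigma_{\min}[\hat A-\lambda I\ \ \hat b]>\varepsilon,\qquad \sigma_{\min}\begin{bmatrix}\hat A-\lambda I\\C\end{bmatrix}>\varepsilon\qquad(\operatorname{Re}\lambda\ge-\gamma), \tag{14}$$
$$\sigma_{\min}\begin{bmatrix}\hat A&\hat b\\C&0\end{bmatrix}>\varepsilon,\qquad (-1)^i\hat S(\tau_i)>\varepsilon\tau_ie^{\tau_i(\|[\hat A\ \hat b]\|+\varepsilon)}\quad(i=1,2). \tag{15}$$
Then the conclusions of Theorem 3 hold for $\Sigma_s$ and every $\bar d\ge\underline d$.

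Moreover, suppose that the true plant is stabilizable, that $AB$ is not a multiple of $B$, and that the multiplicity hypothesis of Theorem 4(b) holds. Then (14)–(15) are feasible whenever $\varepsilon<\varepsilon_0$, where $\varepsilon_0>0$ depends only on the true plant and $\underline d$.

*Proof.* By (4), every consistent plant has $\|[A\ b]-[\hat A\ \hat b]\|\le\varepsilon$. The singular value bounds thus give (H1) and (H2). Next, $S(\tau)=[C\ 0]e^{\tau\mathcal A}\,\mathrm{col}\{0,1\}$, and Duhamel's formula gives
$$\|e^{\tau\mathcal A}-e^{\tau\hat{\mathcal A}}\|\le\varepsilon\tau e^{\tau(\|\hat{\mathcal A}\|+\varepsilon)}.$$
So (15) gives (H3), and Theorem 3 applies.

For the second claim, take $\ell,C,\gamma,\tau_1,\tau_2$ from the proof of Theorem 4, with $\ell$ and $C$ normalized. At the true plant, the left sides of (14)–(15) have a positive lower bound. This bound is uniform in $\lambda$, because the singular values in (14) grow as $|\lambda|\to\infty$. The left sides are continuous in the plant, uniformly in $\lambda$, and the estimate lies within $\varepsilon$ of the true plant. The right sides tend to zero with $\varepsilon$. ∎

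Knowledge of $B$ gives a test that involves neither delay bound.

**Theorem 6** (*Co-design with unknown $A$ and known $B$*). Let Assumption 1 hold.

(a) Suppose there are $\ell$, $C_0$ and $\gamma>0$ with $C_0b=0$ such that every plant in $\bar\Sigma_s$ satisfies $C_0Ab>0$, and (H1), (H2) with $C=C_0$. Then, for all $0<\underline d\le\bar d$, the conclusions of Theorem 3 hold for $\bar\Sigma_s$ with $C=C_0-\delta b^T$ and sufficiently small $\delta>0$.

(b) Let $n=2$, $m=1$ and $B\ne0$. Suppose that every consistent $A$ has an eigenvalue with positive real part. Then $\bar\Sigma_s$ can be stabilized on every interval $[\underline d,\bar d]\subset(0,\infty)$ if and only if every consistent plant is controllable.

*Proof.* (a) The step response for $C_0$ is $C_0Ab\,t^2/2+O(t^3)$, uniformly on $\bar\Sigma_s$. It is therefore uniformly positive at some $\tau_2\in(0,\underline d)$. For small $\delta$, we still have $S(\tau_2)>0$, while $\dot S(0)=-\delta\|b\|^2<0$. This is (H3). Conditions (H1) and (H2) persist by compactness.

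(b) Choose coordinates with $B=\mathrm{col}\{0,1\}$, and take $\ell=1$ and $C_0=[1\ 0]$. Controllability, observability, (H2) and $C_0Ab\ne0$ all reduce to $a_{12}\ne0$. If this holds on the convex set $\bar\Sigma_s$, then $a_{12}$ has constant sign, and (a) applies to $C_0$ or $-C_0$.

Conversely, let $a_{12}=0$ for some consistent plant. Then either $a_{11}>0$ and the plant is not stabilizable, or $AB=a_{22}B$ with $a_{22}>0$. In the second case, Theorem 1 excludes large delays. ∎

**Remark 2** (*Zero lower bound*). If only $d\in[0,\bar d]$ is known, the sensor can buffer each packet for a fixed time $d_0>0$. The total delay then lies in $[d_0,d_0+\bar d]$, where Theorems 3, 5 and 6 apply.

**Remark 3** (*Online disturbances*). Suppose (1) has an additive disturbance with a known bound $\bar w$. During any word of the table, its effect on $z$ is additive and at most $M_1\bar w$, for some constant $M_1$. Add $M_1\bar w$ to the right side of (7). Row $i^*$ is still never discarded, so (3) holds with an extra term proportional to $\bar w$.

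**Remark 4** (*Costs*). The number $N_n$ of transmissions per word depends only on the order of the plant. In contrast, $g_0$, $h_0$, $M$ and the table come from compactness, and we expect them to deteriorate rapidly with $\bar d$. The period $h$ refers to local sampling, and transmissions come in bursts even though their average rate is low. The results establish what the architecture can achieve. For short delays, they do not replace the tractable designs of [1].

## IV. Examples

Both examples are verified analytically.

**Example 1.** The plant $\dot x=x+u$ has $d^*=1$ by Theorem 4(a). Now add an actuator lag:
$$\dot x_1=x_1+x_2,\qquad \dot x_2=-x_2+u.$$
With $\ell=1$ and $C=[1\ \ {-\delta}]$, $\delta>0$, the plant is controllable and observable, (H2) holds, and
$$S(t)=(1-e^{-t})\Big(\frac{e^t-1}{2}-\delta\Big).$$
This changes sign at $\ln(1+2\delta)$, which is below $\underline d$ for small $\delta$. The lag therefore raises the delay margin from $1$ to infinity, with at most $N_2=15$ transmissions per word.

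If $B$ is known, Theorem 6(a) applies as soon as the data determine the sign of $a_{12}$. The same is true for the second-order example in [1].

**Example 2.** The linearized inverted pendulum in [1], treated there with $\bar d=0.01$ s, is
$$A=\begin{bmatrix}0&1&0&0\\0&0&-1&0\\0&0&0&1\\0&0&10/3&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1/10\\0\\-1/30\end{bmatrix}.$$
Its unstable pole is $a=\sqrt{10/3}$. The bound of [11] for linear time-invariant control is thus $2/a\approx1.10$ s.

Take $\ell=1$ and $C_0=[1\ 0\ 0\ 0]$. Then $C_0b=0$, $C_0Ab=1/10$, and
$$C_0(sI-A)^{-1}b=\frac{s^2-3}{10\,s^2(s^2-10/3)}.$$
There is no pole-zero cancellation and no zero at the origin. Hence (H2) holds, and so does (H1) for every $\gamma$. By Theorems 5 and 6, one sufficiently accurate data set supports designs for every finite $\bar d$, with at most $N_4=56$ transmissions per word.

## V. Concluding Remarks

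We determined the constant-delay margin of event-triggered static feedback for all stabilizable single-input plants and for generic multi-input plants. It equals $1/a$ when $AB=aB\ne0$ with $a>0$, and is infinite otherwise. When $AB$ is not a multiple of $B$, these plants can also be stabilized from sufficiently accurate full-rank data. The required accuracy depends neither on the upper delay bound nor on the prescribed average transmission rate.

Two questions remain open. The first concerns multi-input plants for which $AB$ is not a multiple of $B$ and some eigenvalue in the closed right half-plane has geometric multiplicity above one. The second is how the least gain, local sampling rate and overshoot must grow with $\bar d$.

## References

[1] X. Wang, J. Sun, J. Berberich, G. Wang, F. Allgöwer, and J. Chen, "Data-driven control of dynamic event-triggered systems with delays," arXiv:2110.12768, 2021.

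[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[3] D. Yue, E. Tian, and Q.-L. Han, "A delay system method for designing event-triggered controllers of networked control systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] E. Fridman, "A refined input delay approach to sampled-data control," *Automatica*, vol. 46, 2010.

[6] A. Seuret, "A novel stability analysis of linear systems under asynchronous samplings," *Automatica*, vol. 48, 2012.

[7] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[8] J. Berberich, S. Wildhagen, M. Hertneck, and F. Allgöwer, "Data-driven analysis and control of continuous-time systems under aperiodic sampling," arXiv:2011.09221, 2020.

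[9] C. De Persis, R. Postoyan, and P. Tesi, "Event-triggered control from data," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[10] Z. Yang, X. Lyu, D. Shi, and L. Shi, "Data-driven co-design of event-triggered and sparse control for resource-aware networked control systems," arXiv:2605.17816, 2026.

[11] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[12] D. E. Miller and D. E. Davison, "Stabilization in the presence of an uncertain arbitrarily large delay," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[13] I. Karafyllis and M. Krstic, "Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold," arXiv:1012.2316, 2010.

[14] T. Insperger, "Act-and-wait concept for continuous-time control systems with feedback delay," *IEEE Trans. Control Syst. Technol.*, vol. 14, 2006.

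[15] K.-K. Zhang, E. Fridman, and P. Wang, "Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays," arXiv:2607.24595, 2026.

[16] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," in *Proc. IEEE Conf. Decision and Control*, 2006.

[17] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594, 2016.

[18] W. Michiels, V. Van Assche, and S.-I. Niculescu, "Stabilization of time-delay systems with a controlled time-varying delay and applications," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[19] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[20] J. Mallet-Paret and G. R. Sell, "Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions," *J. Differential Equations*, vol. 125, 1996.

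[21] M. Chudnovsky and P. Seymour, "The roots of the independence polynomial of a clawfree graph," *J. Combin. Theory Ser. B*, vol. 97, 2007.

[22] N. D. Hayes, "Roots of the transcendental equation associated with a certain difference-differential equation," *J. London Math. Soc.*, vol. 25, 1950.
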